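# Universal Latent Space Model Fitting for Sparse Networks: Minimax Rates at Every Local Optimum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ma and Ma proposed the logistic inner-product model as a working model for all latent space networks whose kernel satisfies the Schoenberg condition. Their error bounds grow exponentially with the range of the log-odds, and are vacuous for very sparse networks that are rich in triangles. This paper determines how far their proposal reaches. Consider all Schoenberg models on $n$ nodes with at most $m$ expected edges and with log-odds, including those of a node with itself, capped at $M$. The kernel, dimension, diameter and degrees are otherwise arbitrary. Let $\Lambda=M+1+\log(\binom n2/m)$. Up to universal constants, the minimax squared Hellinger risk per edge is $\min\{1,\Lambda\sqrt{n/m}\}$, and an unpenalized convex likelihood program attains it. Among fits of dimension $k$ the minimax risk per edge is $\min\{1,\Lambda\sqrt{n/m}+\Lambda^2/k\}$, and every local optimum of the likelihood, with a negligible ridge, attains it. For sparse networks, universal fitting is therefore consistent if and only if the average degree and the working dimension both grow faster than $\log^2 n$. The upper bounds allow edge covariates and arbitrary mis-specification.

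## 1 Introduction

Large networks tend to be sparse, transitive and heterogeneous in degree, all at once. Latent space models [11] explain this by placing the nodes in a hidden geometry in which nearby nodes are likely to be joined. That geometry is seldom known. It may be Euclidean, spherical or hyperbolic, and its dimension may be large.

Ma and Ma [13] suggested a way around this difficulty. They observed that many latent kernels satisfy one positivity property, the Schoenberg condition, and proposed to fit all such models by the inner-product model. They analyzed a trace-penalized convex program and a non-convex gradient method. In their simulations, the latter also worked from random starting points.

Their theory assumes that all log-odds lie in $[-M_1,-M_2]$, and their bound on the squared Frobenius error is at least of order $\mathrm e^{2M_1-M_2}n$. A network of average degree $\bar d$ has $\mathrm e^{M_1}\gtrsim n/\bar d$. If its clustering coefficient does not vanish, some edge probabilities are of order one, so $M_2=O(1)$. The bound is then worse than the trivial one once $\bar d\ll\sqrt n/\log n$. The non-convex guarantee also requires a good initializer and a well-conditioned latent matrix.

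This leaves two questions:

- How sparse can a network be if it is to be learned from the Schoenberg condition alone?
- How large must the working dimension be, and does local optimization then find a good fit?

### 1.1 Main contributions

We answer both questions up to universal constants.

1. **Convex likelihood fitting works at any diameter.** With a cap on the log-odds and no penalty, the convex estimator has risk $O(\Lambda\sqrt{mn})$ (Theorem 4.1). The theorem is an oracle inequality for every random graph with independent edges. When typical edges have probability of order one and $M=O(1)$, it contains no logarithm.

2. **Every local optimum is good.** For every graph, every second-order stationary point in dimension $k$ is within $O(\Lambda^2/k)$ per edge of the convex optimum (Theorem 4.2). No initialization, eigengap or condition number is involved.

3. **Both terms are necessary.** No estimator improves on the first rate, and no log-odds matrix of rank $k+2$, of any signature or size, improves on the second (Theorem 4.3). This gives the two thresholds at $\log^2 n$.

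The main tool is a fact about arbitrary inhomogeneous random graphs (Lemma 6.1). After seeing the graph, one can lower the edge probabilities by an expected total of at most $2\sqrt{mn}$ so that their Laplacian is dominated by the observed Laplacian.

Our target is the array of edge probabilities. Latent positions and covariate coefficients are not identifiable at this level of generality. The results complement the faster rate in [13] for bounded models of exactly low rank.

### 1.2 Other related works

Recent inference theory for inner-product models keeps the parameters bounded and the latent matrix well conditioned [23]. Spencer and Shalizi [21] let the latent region grow. They assume a known kernel and a global non-convex optimum, and their condition for learning edge probabilities requires $m\gg n^{3/2}$.

The closest statistical tools are the nuclear-norm and max-norm analyses of one-bit matrix completion [4, 8] and the use of Grothendieck's inequality for sparse graphs [10]. The last bounds the noise by $\sqrt{mn}$ times the *range* of the log-odds. It therefore already yields the order $\Lambda\sqrt{mn}$ when both the truth and the fit are constrained to a range $O(\Lambda)$. In a sparse spatial network the range can be a power of $n$. Theorem 4.1 replaces it by an average over edges.

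The proof of Lemma 6.1 borrows two ideas from spectral sparsification. One is the barrier method [2] in its randomized and online forms [7, 22]. The other is the leave-one-out bound for leverage scores [6].

Bounds of order $1/k$ for local optima of Burer–Monteiro factorizations [3] are due to Montanari [17] and Mei et al. [16]; see also [29]. These concern linear objectives, and we use their Gaussian test directions. The guarantee in [28] for nonlinear objectives depends on a condition number, which is unbounded here.

Our lower bounds use a high-dimensional geometric prior. Related limits for known kernels appear in [14, 15], and counting sign patterns to bound rank goes back to [1]. The expressive power of low-dimensional embeddings is studied in [5, 20], and logarithmic-rank approximation by random projection in [24].

### 1.3 Organization

Section 2 defines the model class and Section 3 the two fitting methods. Section 4 states the results, Section 5 discusses their scope, and Section 6 contains the proofs.

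**Notation.** Let $n\ge3$ and $N=\binom n2$. The index $e=\{i,j\}$ runs over all $N$ pairs. We write $\sigma(x)=1/(1+\mathrm e^{-x})$, applied entrywise to arrays, and $\langle B,W\rangle=\operatorname{Tr}(B^\top W)$. For $P,Q\in[0,1]^N$, $\mathrm{KL}(P\|Q)$ is the sum of the Bernoulli Kullback–Leibler divergences, and
$$H^2(P,Q)=\sum_e\Big[(\sqrt{P_e}-\sqrt{Q_e})^2+(\sqrt{1-P_e}-\sqrt{1-Q_e})^2\Big].$$
Then $H$ is a metric, $H^2\le\mathrm{KL}$ and $H^2(P,Q)\le2\|P-Q\|_1$. The constants $c$, $C$ and those implicit in $\asymp$ are universal unless stated otherwise.

## 2 Latent space models

### 2.1 The Schoenberg class

We observe independent $A_e\sim\mathrm{Bernoulli}(P_e)$ and fixed covariates $X_e\in[-1,1]^p$, where $p\ge0$. Put $\hat m=\sum_eA_e$ and $r=n+2p$. A latent space model has $P=\sigma(\Theta)$ with
$$\Theta_{ij}=\tilde\alpha_i+\tilde\alpha_j+\beta^\top X_{ij}+\ell(z_i,z_j).$$
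The Schoenberg condition [13, 19] says that the doubly centered version $G$ of the matrix $(\ell(z_i,z_j))$ is positive semi-definite. Absorbing the centering into the degree parameters gives
$$\Theta_{ij}=\alpha_i+\alpha_j+\beta^\top X_{ij}+G_{ij},\qquad G\succeq0, \tag{1}$$
with $2\alpha_i+G_{ii}=2\tilde\alpha_i+\ell(z_i,z_i)$. If $G$ has rank at most $k$, then (1) is an *inner-product model of dimension $k$*.

For $M\in\mathbb R$, let $\mathcal F(M)$ be the set of arrays that can be written as (1) with
$$\max_i\,(2\alpha_i+G_{ii})+\|\beta\|_1\le M. \tag{2}$$
This caps the log-odds between a node and an identical copy of it. There is no lower bound on any entry.

Admissible kernels include all positive semi-definite kernels, $-\|z-z'\|^a$ for $0<a\le2$, and $-a\log(1+\|z-z'\|^2)$ for $a>0$. They also include the negative of the geodesic distance on a tree, a sphere or a real hyperbolic space (see [9] for the last), and sums of these. For example, hyperbolic random graphs [12] at a fixed positive temperature lie in $\mathcal F(M)$ with $M=O(\log n)$. After rescaling the covariate, the general class of [13] is contained in $\mathcal F(4M_1/3)$.

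### 2.2 A distance representation

Under (2), the degree parameters can be absorbed into the geometry. For $R>0$ let $\psi_R(y)=R(1-\mathrm e^{-y/R})$. This function is increasing, and for $y\ge0$,
$$y-\frac{y^2}{2R}\le\psi_R(y)\le\min\{y,R\}. \tag{3}$$

**Lemma 2.1.**

1. *$\Theta\in\mathcal F(M)$ if and only if $\Theta=M-q$, where*
$$q_e=d_e+t_e,\qquad d_e=\|x_i-x_j\|^2,\qquad t_e=\|\beta\|_1-\beta^\top X_e\ge0 \tag{4}$$
*for some $x_1,\dots,x_n\in\mathbb R^n$ and $\beta\in\mathbb R^p$.*
2. *For such $d$ and any $R>0$, there are $x_i'\in\mathbb R^n$ with $\|x_i'\|^2=R/2$ and $\|x_i'-x_j'\|^2=\psi_R(d_e)$.*

*Proof.* Write $G_{ij}=2y_i^\top y_j$ and $a_i=(M-\|\beta\|_1-2\alpha_i-G_{ii})/2\ge0$. Then
$$M-\Theta_e=\|y_i-y_j\|^2+a_i+a_j+t_e. \tag{5}$$
Obtain $x_i$ by appending to $y_i$ a coordinate of size $\sqrt{a_i}$ that no other node uses. These $n$ vectors span at most $n$ dimensions. Conversely, given (4), take $G_{ij}=2x_i^\top x_j$ and $\alpha_i=(M-\|\beta\|_1)/2-\|x_i\|^2$.

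For part 2, the Gaussian kernel matrix $\frac R2\exp(-\|x_i-x_j\|^2/R)$ is positive semi-definite. Take it as the Gram matrix of the $x_i'$. ∎

## 3 Two model fitting methods

Both methods use the negative log-likelihood
$$\mathcal L(\Theta)=\sum_e\big[\log(1+\mathrm e^{\Theta_e})-A_e\Theta_e\big]\ge0,$$
and both return $\hat P=\sigma(\hat\Theta)$.

### 3.1 A convex approach via constrained MLE

The first method minimizes $\mathcal L$ over $\mathcal F(M)$, which is a convex program in $(\alpha,\beta,G)$. The infimum need not be attained, for instance when a node is isolated. We therefore call $\hat\Theta\in\mathcal F(M)$ a *convex estimator* if
$$\mathcal L(\hat\Theta)\le\inf_{\mathcal F(M)}\mathcal L+1. \tag{6}$$
Compared with [13], the trace penalty and the entrywise constraints are replaced by (2).

**Remark 3.1.** Let $L=2\max\{M,0\}+4\log n$ and $R=n^2L^2$. Replacing $d_e$ by $\psi_R(d_e)$ raises each term of $\mathcal L$ by at most $n^{-2}$, as one sees from (3) by treating $d_e\le L$ and $d_e>L$ separately. By Lemma 2.1, the search can thus be confined to latent vectors of polynomial length. The ellipsoid method then applies, provided $\|\beta\|_1$ is also restricted to a polynomial range.

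### 3.2 A non-convex approach via local optimization

Let $\chi^1,\dots,\chi^r$ be the following arrays with entries in $[0,2]$: the indicator $1\{i\in e\}$ for each node $i$, and $1-X_{e,a}$ and $1+X_{e,a}$ for each covariate $a$. For $\omega=(y_1,\dots,y_n,u)\in(\mathbb R^k)^n\times\mathbb R^r$, set
$$q_e(\omega)=\|y_i-y_j\|^2+\sum_{s=1}^ru_s^2\chi^s_e .$$
By (5), $M-q(\omega)$ ranges exactly over the inner-product models of dimension $k$ that satisfy (2). The second method locally minimizes the unconstrained function
$$g(\omega)=\mathcal L(M-q(\omega))+\tau\|\omega\|^2,\qquad 0<\tau\le\frac1{4nk}.$$
The ridge serves only to keep the sublevel sets bounded. We call $\omega$ *nearly stationary* if
$$\|\nabla g(\omega)\|\le\eta\quad\text{and}\quad\nabla^2g(\omega)\succeq-\eta I,\qquad\text{where }\eta=\tau^2/n. \tag{7}$$

Every local minimizer satisfies (7). The derivatives of $g$ are polynomially bounded near its sublevel sets. Hence the cubic-regularized Newton method [18] reaches (7) from any starting point $\omega_0$, in a number of steps polynomial in $n$, $p$, $1/\tau$ and $g(\omega_0)$.

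## 4 Theoretical results

Throughout, $m$ and $M$ satisfy
$$n\le m\le N,\qquad\Lambda:=M+1+\log(N/m)\ge2 .$$
The parameter space for the minimax results is
$$\mathcal P(m,M)=\Big\{P=\sigma(\Theta):\ \Theta\in\mathcal F(M),\ \sum_eP_e\le m\Big\}.$$
The estimate $\hat P=0$ has loss at most $2m$, so consistency means risk $o(m)$. This implies $\mathbb E\|\hat P-P\|_1=o(m)$, because $\|\hat P-P\|_1\le H(H+2\sqrt m)$ with $H=H(\hat P,P)$.

The difficulty of an individual network is measured by
$$V(P)=\sum_eP_e\,w(P_e)^2,\qquad w(x)=\max\{1,\ M+1-\log x\},$$
where terms with $P_e=0$ are zero. For $M=0$, the weight $w(P_e)$ is one plus the surprisal of seeing the edge $e$.

### 4.1 Error bounds

**Results for the convex approach.** The first theorem makes no modeling assumption on $P$.

**Theorem 4.1.** *Let $P\in[0,1]^N$ be arbitrary. For any estimator $\hat\Theta$ with values in $\mathcal F(M)$ and any fixed $\Theta'\in\mathcal F(M)$,*
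$$\mathbb E H^2(\hat P,P)\le2\,\mathrm{KL}(P\|\sigma(\Theta'))+12\sqrt{rV(P)}+2\,\mathbb E\big[\mathcal L(\hat\Theta)-\mathcal L(\Theta')\big]. \tag{8}$$
*For a convex estimator the last term is at most $2$. If moreover $P\in\mathcal P(m,M)$, then $V(P)\le m\Lambda^2$ and*
$$\mathbb E H^2(\hat P,P)\le C\min\{m,\ \Lambda\sqrt{rm}\}.$$

Up to $n$ covariates can be included at no cost in rate, and no stable rank condition is needed for them.

**Remark 4.1.** Take $M=p=0$ and $P_{ij}=\sigma(-\|z_i-z_j\|)$ in a Euclidean space of fixed dimension. Suppose that the unit ball around each $z_i$ contains between $D\ge1$ and $CD$ other points. Then $\sum_eP_e$ and $V(P)$ are both of order $nD$, with constants depending on the dimension. By (8), the risk per edge is $O(D^{-1/2})$. The fit is thus consistent whenever $D\to\infty$, however slowly, and whatever the diameter.

**Results for the non-convex approach.**

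**Theorem 4.2.** *Let $k\ge1$, let $\omega$ be any nearly stationary point, and put $\hat\Theta=M-q(\omega)$. Let $\Theta'\in\mathcal F(M)$ be any model, of any dimension, with covariate coefficient $\beta'$.*

1. *(Deterministic error.) For every graph $A$, we have $\sum_e\hat P_e\le\hat m+\frac14$ and*
$$\mathcal L(\hat\Theta)-\mathcal L(\Theta')\le\frac{24}kV(\hat P)+\frac12+2\tau\|\beta'\|_1. \tag{9}$$
2. *(Statistical error.) For every $P\in[0,1]^N$ with $\sum_eP_e\le m$, and however $\omega$ is selected,*
$$\mathbb E H^2(\hat P,P)\le2\,\mathrm{KL}(P\|\sigma(\Theta'))+12\sqrt{rV(P)}+\frac{52\,m\Lambda^2}k+1+4\tau\|\beta'\|_1 .$$

The main term in (9) can be computed from the fit. Unlike the bounds of [13], part 2 has no variance term that grows with $k$: the cap (2) alone prevents overfitting.

### 4.2 Lower bounds and minimax rates

**Theorem 4.3.** *There is a universal $c>0$ with the following properties.*

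1. *(Estimation.) Every estimator $\hat P$ satisfies*
$$\sup_{P\in\mathcal P(m,M)}\mathbb E H^2(\hat P,P)\ge c\,m\min\{1,\Lambda\sqrt{n/m}\}.$$
2. *(Approximation.) If $1\le k\le cn$, there is $P\in\mathcal P(m,M)$ such that*
$$H^2(\sigma(\hat\Theta),P)\ge c\,m\min\{1,\Lambda^2/k\}$$
*for every symmetric $n\times n$ matrix $\hat\Theta$ of rank at most $k+2$.*

The upper and lower bounds match.

**Corollary 4.1.** *If $p\le n$, then*
$$\inf_{\hat P}\sup_{P\in\mathcal P(m,M)}\frac{\mathbb E H^2(\hat P,P)}m\asymp\min\Big\{1,\ \Lambda\sqrt{\frac nm}\Big\},$$
*and every convex estimator attains this rate. If $p=0$ and the infimum is restricted to estimators that return inner-product models of dimension $k$, the rate becomes*
$$\min\Big\{1,\ \Lambda\sqrt{\frac nm}+\frac{\Lambda^2}k\Big\},$$
*and every selection of a nearly stationary point attains it.*

Suppose that $0\le M=O(\log n)$ and $m\le n^{2-a}$ for a fixed $a>0$, so that $\Lambda$ is of order $\log n$. Write $\bar d=2m/n$. Then:

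- the Schoenberg class can be learned uniformly if and only if $\bar d/\log^2n\to\infty$;
- it can be learned in dimension $k$ if and only if also $k/\log^2n\to\infty$;
- once $k\gtrsim\sqrt{\bar d}\,\log n$, every local optimum is rate-optimal among all estimators.

## 5 Discussion

**Choice of the cap.** In sparse networks, the choices $M=0$ and $M=\log n$ give the same worst-case rate, so little tuning is needed. A negative $M$ helps when all edge probabilities are small and comparable, since one can then have $\Lambda=O(1)$. We have not studied data-driven choices of $M$, and our bounds are in expectation.

**Role of the Schoenberg condition.** The triangle inequality alone would not suffice. Every array $q$ with entries in $\{1,2\}$ is a metric. If these entries are chosen by fair coins, the probabilities $\sigma(M-q_e)$ are independent unknowns, each observed once. For $M\le0$, no estimator is then consistent.

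**Directed networks.** The proofs of (8) and (9) hold for any fixed set of observed pairs. A directed network is a bipartite graph on $n$ senders and $n$ receivers. Both bounds therefore apply, with $2n$ nodes and under (2), to the directed model for which [13] left non-convex guarantees open.

## 6 Proofs of main theorems

Let $f(y)=\log(1+\mathrm e^{M-y})$ and
$$\phi(x)=Mx-x\log x-(1-x)\log(1-x).$$
The function $\phi$ is concave on $[0,1]$, with $\phi(0)=0$ and $\phi(x)\le xw(x)$. A direct calculation gives
$$f(y)+xy-\phi(x)=\mathrm{KL}\big(x\,\|\,\sigma(M-y)\big)\ge0. \tag{10}$$
Hence, for $\Theta=M-q$ and any $Q\in[0,1]^N$,
$$\mathcal L(\Theta)+M\hat m=\sum_e\big[f(q_e)+A_eq_e\big]=\mathrm{KL}(Q\|\sigma(\Theta))+\sum_e\phi(Q_e)+\sum_e(A_e-Q_e)q_e. \tag{11}$$

On $(0,\mathrm e^M]$, the function $x(M+1-\log x)^2$ has second derivative $-2(M-\log x)/x\le0$. The point $m/N$ lies in this interval. Bounding the function by its tangent there gives
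$$V(Q)\le m\Lambda^2+(\Lambda^2-2\Lambda)\Big(\sum_eQ_e-m\Big)\qquad\text{if all }Q_e\le\mathrm e^M. \tag{12}$$
This applies to $Q=\sigma(\Theta)$ for every $\Theta\in\mathcal F(M)$, since $\Theta_e\le M$ by (4).

### 6.1 Proof of Theorem 4.1

The proof rests on the following lemma, which is proved in Section 6.1.1.

**Lemma 6.1.** *Let $B_e$ be finitely many fixed positive semi-definite $r\times r$ matrices, let $A_e\sim\mathrm{Bernoulli}(P_e)$ be independent, and let $w_e>0$. There is a random array $\tilde P$, depending on $A$ and on independent auxiliary randomness, such that almost surely*
$$0\le\tilde P_e\le P_e\quad\text{and}\quad\sum_e(A_e-\tilde P_e)B_e\succeq0,$$
*and such that*
$$\mathbb E\sum_ew_e(P_e-\tilde P_e)\le2\Big(r\sum_eP_ew_e^2\Big)^{1/2}.$$

**Proof of Theorem 4.1.** For $e=\{i,j\}$, let $b_e\in\mathbb R^n$ be the difference of the $i$th and $j$th coordinate vectors, and put
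$$B_e=b_eb_e^\top\oplus\operatorname{diag}(1-X_e)\oplus\operatorname{diag}(1+X_e)\succeq0.$$
Every array in (4) equals $\langle B_e,W\rangle$ for
$$W=(x_i^\top x_j)_{i,j}\oplus\operatorname{diag}(\beta_+)\oplus\operatorname{diag}(\beta_-)\succeq0,$$
where $\beta_\pm$ are the positive and negative parts of $\beta$.

Apply Lemma 6.1 with $w_e=w(P_e)$, taking $w_e=1$ where $P_e=0$. Write $D=\sum_ew_e(P_e-\tilde P_e)$ and $\hat q=M-\hat\Theta$. Then
$$\sum_e(A_e-\tilde P_e)\hat q_e\ge0,\qquad\mathbb ED\le2\sqrt{rV(P)}.$$

Use (11) once for $(\hat\Theta,\tilde P)$ and once for $(\Theta',P)$, and subtract. With $q'=M-\Theta'$, this gives
$$\mathrm{KL}(\tilde P\|\hat P)\le\mathcal L(\hat\Theta)-\mathcal L(\Theta')+\mathrm{KL}(P\|\sigma(\Theta'))+\sum_e\big[\phi(P_e)-\phi(\tilde P_e)\big]+\sum_e(A_e-P_e)q'_e .$$
The last sum has mean zero. By concavity, $\phi(\tilde P_e)\ge(\tilde P_e/P_e)\phi(P_e)$, so the preceding sum is at most $D$. Also
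$$H^2(\hat P,P)\le2H^2(\tilde P,\hat P)+2H^2(\tilde P,P)\le2\,\mathrm{KL}(\tilde P\|\hat P)+4D.$$
In total $D$ enters with coefficient $6$, and taking expectations proves (8).

If $P\in\mathcal P(m,M)$, then (12) gives $V(P)\le m\Lambda^2$. Taking $\Theta'$ to be the truth bounds the risk by $12\Lambda\sqrt{rm}+2$.

Finally, $\hat\Theta-1\in\mathcal F(M)$. Since $\sigma(x-1)\ge\sigma(x)/3$, we have
$$\mathcal L(\hat\Theta-1)\le\mathcal L(\hat\Theta)+\hat m-\tfrac13\sum_e\hat P_e .$$
By (6), $\sum_e\hat P_e\le3(\hat m+1)$. Hence $\mathbb EH^2\le2\,\mathbb E\|\hat P-P\|_1\le Cm$. ∎

#### 6.1.1 Proof of Lemma 6.1

We sacrifice a small random set of pairs to build a reserve matrix. The remaining probabilities are then discounted one at a time, so that the inverse of the reserve is a supermartingale.

We may assume that $\sum_eP_ew_e^2>0$. Put
$$\kappa=\Big(r\Big/\sum_eP_ew_e^2\Big)^{1/2},\qquad\epsilon_e=\min\{1,\kappa w_e\},\qquad h(x)=\frac x{1+x}.$$
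Fix $\gamma>0$.

$1^\circ$ *Construction.* Include each index $e$ in a set $\mathcal S$ with probability $\epsilon_e$, independently of each other and of $A$. Set $\tilde P_e=0$ for $e\in\mathcal S$, and let
$$K_0=\gamma I+\sum_{e\in\mathcal S}A_eB_e .$$
Starting from $K=K_0$, visit the indices outside $\mathcal S$ in a fixed order. At index $e$, put
$$\rho_e=\langle B_e,K^{-1}\rangle,\qquad\tilde P_e=\frac{P_e}{1+\rho_e},$$
and replace $K$ by $K^+=K+(A_e-\tilde P_e)B_e$.

$2^\circ$ *The supermartingale.* Suppose $K\succ0$ and let $\bar B=K^{-1/2}B_eK^{-1/2}$, so that
$$K^+=K^{1/2}\big(I+(A_e-\tilde P_e)\bar B\big)K^{1/2}.$$
Each eigenvalue $\lambda$ of $\bar B$ lies in $[0,\rho_e]$, and so $a:=1-\tilde P_e\lambda\in(0,1]$. Thus $K^+\succ0$.

Given the past, only $A_e$ is random, and
$$\mathbb E\,\frac1{a+A_e\lambda}=\frac1a\Big(1-\frac{P_e\lambda}{a+\lambda}\Big)\le\frac1a\big(1-\tilde P_e\lambda\big)=1,$$
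because $a+\lambda\le1+\rho_e$. The eigenvectors of $\bar B$ are determined by the past, so $\mathbb E[(K^+)^{-1}\mid\text{past}]\preceq K^{-1}$. At the end of the pass,
$$\gamma I+\sum_e(A_e-\tilde P_e)B_e\succ0. \tag{13}$$

$3^\circ$ *The discarded mass.* Let $K_0^{(e)}$ be $K_0$ with the term of index $e$ omitted, and put
$$\zeta_e=h\big(\langle B_e,(K_0^{(e)})^{-1}\rangle\big).$$
This variable is independent of $(A_e,1\{e\in\mathcal S\})$.

For $e\notin\mathcal S$ we have $P_e-\tilde P_e=P_eh(\rho_e)$ and $K_0^{(e)}=K_0$. Condition on $\mathcal S$ and on the entries of $A$ in $\mathcal S$. Since $h$ is increasing and concave, step $2^\circ$ and Jensen's inequality bound the conditional mean of $h(\rho_e)$ by $\zeta_e$. Therefore
$$\mathbb E(P_e-\tilde P_e)\le\epsilon_eP_e+(1-\epsilon_e)P_e\,\mathbb E\zeta_e. \tag{14}$$

If $e\in\mathcal S$ and $A_e=1$, then $K_0=K_0^{(e)}+B_e$. Let $\lambda_j$ be the eigenvalues of $(K_0^{(e)})^{-1/2}B_e(K_0^{(e)})^{-1/2}$. Then
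$$\langle B_e,K_0^{-1}\rangle=\sum_jh(\lambda_j)\ge h\Big(\sum_j\lambda_j\Big)=\zeta_e .$$
Summing over these $e$ gives
$$\sum_{e\in\mathcal S}A_e\zeta_e\le\langle K_0-\gamma I,K_0^{-1}\rangle\le r.$$
By independence, $\sum_e\epsilon_eP_e\,\mathbb E\zeta_e\le r$. Since $\epsilon_e\le\kappa w_e$ and $(1-\epsilon_e)w_e\le\epsilon_e/\kappa$, (14) yields
$$\mathbb E\sum_ew_e(P_e-\tilde P_e)\le\kappa\sum_eP_ew_e^2+\frac r\kappa=2\Big(r\sum_eP_ew_e^2\Big)^{1/2}. \tag{15}$$

$4^\circ$ *Removing $\gamma$.* The pair $(\mathcal S,A)$ takes finitely many values, and its law does not depend on $\gamma$. Along some sequence $\gamma\downarrow0$, the array $\tilde P$ converges for all of these values. Passing to the limit in (13) and (15) proves the lemma. ∎

### 6.2 Proof of Theorem 4.2

Write $\hat q=q(\omega)$ and $\hat w_e=w(\hat P_e)$. Since $\log\hat P_e\le M-\hat q_e$, we have $\hat q_e\le\hat w_e$. The next lemma, proved in Section 6.2.1, collects the consequences of (7).

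**Lemma 6.2.** *At a nearly stationary point:*

- *(a) $\sum_e(A_e-\hat P_e)\hat q_e\le\tau$.*
- *(b) $\sum_e(A_e-\hat P_e)\chi^s_e\ge-2\tau$ for every $s$.*
- *(c) For any $x_1',\dots,x_n'\in\mathbb R^n$ and $d_e'=\|x_i'-x_j'\|^2$,*
$$\sum_e(A_e-\hat P_e)d'_e+\frac2k\sum_e\hat P_e\hat w_ed'_e\ge-2\tau\sum_i\|x'_i\|^2 .$$

**Proof of Theorem 4.2.** $1^\circ$ Summing (b) over the $n$ node arrays gives $\sum_e\hat P_e\le\hat m+n\tau\le\hat m+\frac14$.

Write $M-\Theta'=d+t$ as in (4). The distances $d_e$ may be arbitrarily large, so we test (c) with $d'=\psi_k(d)$, which Lemma 2.1 allows. The array $t$ is a nonnegative combination of the $\chi^s$ with total weight $\|\beta'\|_1$. Since $d\ge d'$, parts (b) and (c) give
$$\sum_eA_e(d_e+t_e)\ge\sum_e\hat P_e(d'_e+t_e)-\frac2k\sum_e\hat P_e\hat w_ed'_e-\tau nk-2\tau\|\beta'\|_1 .$$
By (11) with $Q=\hat P$ and part (a), $\mathcal L(\hat\Theta)+M\hat m\le\sum_e\phi(\hat P_e)+\tau$. Combining these bounds with the first expression in (11) for $\Theta'$, and using $\tau(1+nk)\le\frac12$, we get
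$$\mathcal L(\hat\Theta)-\mathcal L(\Theta')\le\sum_e\Gamma_e+\tfrac12+2\tau\|\beta'\|_1,$$
where
$$\Gamma_e=\phi(\hat P_e)-f(d_e+t_e)-\hat P_e(d'_e+t_e)+\frac2k\hat P_e\hat w_ed'_e .$$

It remains to show that $\Gamma_e\le24\hat P_e\hat w_e^2/k$. Drop the index $e$, and recall that $\phi(\hat P)\le\hat P\hat w$, $f\ge0$ and $t\ge0$. There are three cases.

*Case $\hat w\ge k/8$.* Since $d'\le k$, we have $\Gamma\le3\hat P\hat w\le24\hat P\hat w^2/k$.

*Case $\hat w<k/8$ and $d\ge2\hat w$.* By (3), $d'\ge\psi_k(2\hat w)\ge2\hat w(1-\hat w/k)\ge\frac74\hat w$. Hence
$$\Gamma\le\hat P\hat w-\hat P\Big(1-\frac{2\hat w}k\Big)d'\le\hat P\hat w\Big(1-\frac34\cdot\frac74\Big)<0 .$$

*Case $\hat w<k/8$ and $d<2\hat w$.* By (10), $\phi(\hat P)-f(d+t)\le\hat P(d+t)$. By (3),
$$\Gamma\le\hat P(d-d')+\frac2k\hat P\hat wd\le\frac{6\hat P\hat w^2}k .$$

This proves (9).

$2^\circ$ We have $\mathbb E\sum_e\hat P_e\le m+\frac14$, so (12) gives $\mathbb EV(\hat P)\le(m+\frac14)\Lambda^2$. Insert this and (9) into (8), and note that $48(m+\frac14)\le52m$ for $m\ge3$. ∎

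#### 6.2.1 Proof of Lemma 6.2

As a function of $q_e$, the loss $\mathcal L(M-q)$ has first derivative $A_e-\hat P_e$ and second derivative $\hat P_e(1-\hat P_e)$ at $\hat q$.

(a) The map $q(\omega)$ is homogeneous of degree two, so
$$2\sum_e(A_e-\hat P_e)\hat q_e+2\tau\|\omega\|^2=\omega^\top\nabla g(\omega)\le\eta\|\omega\| .$$
Maximizing over $\|\omega\|$ bounds the sum by $\eta^2/(16\tau)\le\tau$.

(b) With the other coordinates fixed, write $g=g_s(u_s^2)$. Then
$$g_s'=\sum_e(A_e-\hat P_e)\chi_e^s+\tau,\qquad0\le g_s''\le N.$$
Suppose that $g_s'<-\tau$. The gradient bound $|2u_sg_s'|\le\eta$ gives $|u_s|\le\tau/(2n)$. Then
$$\partial_{u_s}^2g=2g_s'+4u_s^2g_s''<-2\tau+\tau^2<-\eta,$$
which contradicts (7).

(c) Take the second derivative of $g$ in the direction that moves each $y_i$ with velocity $v_i$. By (7),
$$2\sum_e(A_e-\hat P_e)\|v_i-v_j\|^2+4\sum_e\hat P_e(1-\hat P_e)\big((y_i-y_j)^\top(v_i-v_j)\big)^2\ge-(2\tau+\eta)\sum_i\|v_i\|^2 .$$
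Let $v_i=Zx_i'$, where $Z$ is a $k\times n$ matrix of independent centered Gaussians of variance $1/k$. Then $\mathbb E\|v_i\|^2=\|x_i'\|^2$, $\mathbb E\|v_i-v_j\|^2=d_e'$, and
$$\mathbb E\big((y_i-y_j)^\top(v_i-v_j)\big)^2=\frac{\|y_i-y_j\|^2d_e'}k\le\frac{\hat w_ed_e'}k .$$
Average over $Z$ and divide by two. ∎

### 6.3 Proofs of Theorem 4.3 and Corollary 4.1

Both parts of the theorem use the same family of priors. For an integer $R\ge1$, let $\xi_1,\dots,\xi_n$ be independent and uniform on $\{\pm1\}^R$, and put $T_{ij}=\xi_i^\top\xi_j/\sqrt R$. For $i\ne j$ this is a normalized sum of independent signs, so
$$\mathbb ET_{ij}^2=1,\qquad\mathbb ET_{ij}^4\le3,\qquad1\le\mathbb E\,\mathrm e^{aT_{ij}}\le\mathrm e^{a^2/2}\quad(a\in\mathbb R).$$

Given signs $S_e\in\{\pm1\}$, call the pair $e$ *bad* if $S_eT_e\le-\frac18$. The following lemma, proved in Section 6.3.1, shows that signs carrying little information about $\xi$ leave many bad pairs. We write $\mathrm{MI}$ for mutual information.

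**Lemma 6.3.** *There is a universal $c_0>0$ with the following property. Let $I_1,I_2$ be disjoint sets of $b$ nodes each, and let $S\in\{\pm1\}^{I_1\times I_2}$ be jointly distributed with $\xi$. If*
$$\mathrm{MI}(\xi_{I_2};S\mid\xi_{I_1})\le c_0\,b\min\{b,R\},$$
*then the expected fraction of bad pairs in $I_1\times I_2$ is at least $1/64$.*

**Proof of Theorem 4.3.** $1^\circ$ *The prior.* Let $\epsilon_0=\min\{1/256,\ c_0/126\}$, and set
$$\theta=\log(\epsilon_0m/N),\qquad\delta=\min\{1,\Lambda/\sqrt R\},\qquad P_e=\sigma(\theta+\delta T_e).$$
This is a model (1) with $\alpha_i=\theta/2$, $\beta=0$ and $G_{ii}=\delta\sqrt R\le\Lambda$. It satisfies (2), because $\theta+\Lambda=M+1+\log\epsilon_0\le M$. Also $\mathbb E\sum_eP_e\le2\epsilon_0m$. By Markov's inequality, the event $\mathcal E=\{P\in\mathcal P(m,M)\}$ has probability at least $1-\frac1{128}$.

Given any random array $\hat P$, put $S_e=1$ if $\hat P_e\ge\sigma(\theta)$ and $S_e=-1$ otherwise. For a bad pair, $\sigma(\theta)$ lies between $\hat P_e$ and $P_e$, and $|\delta T_e|\ge\delta/8$. Since $\theta\le-1$, the derivative of $\sqrt\sigma$ is at least $c\,\mathrm e^{\theta/2}$ on $[\theta-\frac18,\theta+\frac18]$. So each bad pair contributes at least $c\,\mathrm e^\theta\delta^2$ to $H^2(\hat P,P)$.

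Suppose that, in some fixed set of at least $N/5$ pairs, the fraction $F$ of bad pairs has mean at least $1/64$. Then $\mathbb E[F1_{\mathcal E}]\ge1/128$, and so
$$\mathbb E\big[H^2(\hat P,P)1_{\mathcal E}\big]\ge c\,m\delta^2. \tag{16}$$

$2^\circ$ *Estimation.* Take $R=\lceil\Lambda\sqrt{m/n}\rceil$ and any disjoint $I_1,I_2$ of size $b=\lfloor n/2\rfloor\ge n/3$. Then $b^2\ge N/5$.

We have $|P_e-\sigma(\theta)|\le\sigma(\theta)|\mathrm e^{\delta T_e}-1|$ and $\mathbb E(\mathrm e^{\delta T_e}-1)^2\le\mathrm e^{2\delta^2}-1\le7\delta^2$. By data processing and the $\chi^2$ bound on the Kullback–Leibler divergence,
$$\mathrm{MI}(\xi_{I_2};S\mid\xi_{I_1})\le\mathrm{MI}(\xi;A)\le\sum_e\frac{\mathbb E(P_e-\sigma(\theta))^2}{\sigma(\theta)(1-\sigma(\theta))}\le14\,\epsilon_0m\delta^2 .$$
Moreover,
$$m\delta^2\le\min\{n^2,m\Lambda^2/R\}\le n\min\{n,R\}\le9b\min\{b,R\}.$$
Thus Lemma 6.3 applies and (16) holds. Since $\delta^2\ge\frac12\min\{1,\Lambda\sqrt{n/m}\}$, part 1 follows.

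$3^\circ$ *Approximation.* Choose an integer $C_1\ge2$ with $2\log(4\mathrm eC_1)/C_1\le c_0$. Assume $k\le n/(8C_1)$, and take $b=R=C_1(k+3)\le n/2$. Assign to each $\xi$ an arbitrary symmetric matrix $\hat\Theta(\xi)$ of rank at most $k+2$, and let $\hat P=\sigma(\hat\Theta(\xi))$.

Fix disjoint $I_1,I_2$ of size $R$. On this block, $S$ is the strict sign pattern of $\hat\Theta-\theta+\epsilon$ for all small $\epsilon>0$, and that matrix has rank at most $k+3$. Its $R^2$ entries are quadratic polynomials in the $v=2R(k+3)=2R^2/C_1$ entries of its two factors. By Lemma 6.4, $S$ takes at most $(4\mathrm eC_1)^v$ values on the block. Its entropy, and hence the mutual information in Lemma 6.3, is at most $c_0R^2$.

Lemma 6.3 therefore applies to every such block. Averaging over $(I_1,I_2)$ shows that the expected fraction of bad pairs among all $N$ pairs is at least $1/64$. So (16) holds for every assignment $\hat\Theta(\cdot)$. It follows that for some $\xi\in\mathcal E$, every matrix of rank at most $k+2$ has loss at least $cm\delta^2$. Finally, $\delta^2\ge\min\{1,\Lambda^2/k\}/(4C_1)$. ∎

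**Proof of Corollary 4.1.** The first claim follows from Theorem 4.1 with $r\le3n$ and part 1 of Theorem 4.3.

For the second upper bound, use Theorem 4.2 with $\Theta'$ equal to the truth. The bound $\sum_e\hat P_e\le\hat m+\frac14$ also shows that the risk is at most $Cm$.

For the second lower bound, an inner-product model of dimension $k$ without covariates has rank at most $k+2$. If $k\le cn$, both parts of Theorem 4.3 apply. If $k>cn$, part 1 suffices, because
$$\min\{1,\Lambda^2/k\}\le C\min\{1,\Lambda/\sqrt n\}\le C\min\{1,\Lambda\sqrt{n/m}\}.$$
This completes the proof. ∎

#### 6.3.1 Proof of Lemma 6.3

Let $U$ be the $b\times R$ matrix with rows $\xi_i$, $i\in I_1$. For fixed $U$ and a fixed sign matrix $S$, the sum $\sum_{I_1\times I_2}S_{ij}T_{ij}$ is a linear form in the independent signs $\xi_{I_2}$. Its squared coefficients sum to
$$\|S^\top U\|_{\mathrm F}^2/R\le b^2\|U\|_{\mathrm{op}}^2/R.$$

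Apply Lemma 6.5 conditionally on $U$, and then the Cauchy–Schwarz inequality and Lemma 6.6. This gives
$$\frac1{b^2}\,\mathbb E\sum_{I_1\times I_2}S_{ij}T_{ij}\le C\Big(\frac{b+R}{b^2R}\,\mathrm{MI}(\xi_{I_2};S\mid\xi_{I_1})\Big)^{1/2}\le C\sqrt{2c_0}\le\frac1{20}$$
for $c_0$ small enough.

Now let $e$ be uniform on $I_1\times I_2$. By Hölder's inequality,
$$\mathbb E|T_e|\ge(\mathbb ET_e^2)^{3/2}(\mathbb ET_e^4)^{-1/2}\ge3^{-1/2}.$$
The negative part of $S_eT_e$ therefore has mean at least $\frac12(3^{-1/2}-\frac1{20})\ge\frac14$. By the Cauchy–Schwarz inequality, this mean is at most $\frac18+\mathbb P(e\text{ is bad})^{1/2}$. Hence $\mathbb P(e\text{ is bad})\ge1/64$. ∎

### 6.4 Additional technical lemmas

The lower bounds use three published results.

**Lemma 6.4** (Warren [26]). *Any $s$ real polynomials of degree at most $d$ in $v\le s$ variables take at most $(4\mathrm e\,ds/v)^v$ sign patterns in $\{\pm1\}^s$.*

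**Lemma 6.5** ([27, Lemma 1]). *Let $\bar Y,\bar Z$ be independent, with the same marginal laws as $Y,Z$. If $\mathbb E\exp(aF(\bar Y,\bar Z))\le\exp(a^2v/2)$ for all real $a$, then $\mathbb EF(Y,Z)\le\sqrt{2v\,\mathrm{MI}(Y;Z)}$.*

**Lemma 6.6** ([25, Section 4.4]). *A $b\times R$ matrix $U$ of independent uniform signs satisfies $\mathbb E\|U\|_{\mathrm{op}}^2\le C(b+R)$.*
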